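# A Short Proof for Memory-Based Learning of Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Voronoi system stores finitely many input–output pairs and answers a query with the output attached to the nearest stored input. Lin and Vitter proved that such systems can PAC-learn Lipschitz functions efficiently, with memory nearly linear in the quantization number $s$ of the input distribution. Their proof combines linear programming, a rounding theorem, a pseudo-dimension bound, and a uniform convergence theorem. We give a proof that uses none of these. Adaptive sampling is run on the unknown distribution itself, and the analysis needs only the triangle inequality, Markov's inequality, and a Chernoff bound for one final test. The bounds improve as well: $100s$ memory locations and $O((s+\log\frac1\delta)/\epsilon)$ examples suffice in every dimension.

**Keywords:** Memory-based learning, PAC learning, nearest neighbor, quantization, adaptive sampling.

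## 1 MOTIVATION

This paper revisits the problem of learning a smooth function by table look-up. A table that covers the whole input space has size exponential in the dimension $k$. Lin and Vitter [11] showed that the memory needed is governed instead by the *quantization number* $s$, the number of points required to approximate a random input well on average. Their main result (Theorem 8 and Table 1 of [11]) is that relative error $\epsilon$ and confidence $1-\delta$ are attainable with system size and sample size

$$
O\Big(s\Big(\log\frac{ks}{\epsilon}+\log\log\frac1\delta\Big)\Big)
\quad\text{and}\quad
O\Big(\frac{ks}{\epsilon}\log s\Big(\log\frac{ks}{\epsilon}\Big)^2+\frac1\epsilon\log\frac1\delta\Big),
\tag{1}
$$

in time polynomial in the size of the sample. (Logarithms in (1) are read as at least 1.) Time and storage are therefore polynomial whenever $s$ is.

Their proof carries out two tasks:

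1. It clusters the sample almost optimally, by rounding a linear program with the help of greedy set cover (Lin and Vitter [12]).
2. It shows that the sample represents the distribution for all possible clusterings at once, by pseudo-dimension and uniform convergence.

We know of no later proof of this theorem as such, but later work shortens each task. The first can be done greedily (Hsu and Telgarsky [8]) or by adaptive sampling (Aggarwal, Deshpande, and Kannan [1]). The second can be done by sample compression (Littlestone and Warmuth [13]; Ben-David [3]). Combining these gives the simplest earlier route we know. It still needs both an approximation theorem and an estimate valid for exponentially many tables that depend on the sample.

Our proof removes the second task. We store a fresh example with probability equal to its scaled, truncated distance from the table. The chance of storing an example is then exactly the table's distortion under the true distribution. Progress can thus be measured under that distribution from the start.

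The ingredients have earlier sources:

- The storage rule is that of Meyerson [14] for online facility location.
- Conditioned on acceptance, the rule is the distance-proportional sampling of Arthur and Vassilvitskii [2], a connection made explicit by Kaplan and Naori [9]. Cohen-Addad et al. [4] use rejection sampling to speed up such sampling on finite data sets.
- The closest argument is that of [1], which obtains $O(s)$ centers for a finite data set by counting hits on the inner parts of optimal clusters. Lemmas 1 and 2 adapt that idea. Our use of the least acceptance probability within a core resembles the balancing technique of Kaplan, Naori, and Raz [10].
- Raising confidence by repetition and testing is standard (Haussler, Kearns, Littlestone, and Warmuth [7]).

Our contribution is to show that these ideas, applied directly to the distribution, prove the whole learning theorem in about a page.

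Section 2 recalls the model. Section 3 proves the one geometric inequality needed, and Section 4 proves the theorem. Our learner is randomized, as Definition 5 of [11] allows, and it differs from the algorithm *LC2* named in their Theorem 8. For readers who want the guarantee for *LC2* itself, the appendix proves it by the compression route. The main proof does not use the appendix.

## 2 THE LEARNING MODEL

Let $X\subseteq\Re^k$ and $Y\subseteq\Re^\ell$ carry the Euclidean metrics $d_X$ and $d_Y$, and let their diameters be $M_X$ and $M_Y$, with $0<M_Y<\infty$. The learner receives independent examples $(x,f(x))$, where $x$ has an unknown distribution $P_X$. We write $\mathbf{x}$ for a random input. The error of a hypothesis $g$ is
$$\mathbf{er}_P(g)=\mathbf{E}\,[d_Y(g(\mathbf{x}),f(\mathbf{x}))].$$

**Definition 1** For a nonempty finite set $\mathcal U$ of sample inputs, the *Voronoi system* $g_{\mathcal U}$ maps $x$ to $f(u)$, where $u$ is a point of $\mathcal U$ nearest to $x$. Its *size* is $|\mathcal U|$.

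### 2.1 THE ASSUMPTIONS

Fix $0<\epsilon,\delta<1$. We make the two assumptions of Section 4.3 of [11]. First, a Lipschitz bound $K>0$ holds with probability one: for independent inputs $\mathbf{x},\mathbf{x}'$, almost surely

$$d_Y(f(\mathbf{x}),f(\mathbf{x}'))\le K\,d_X(\mathbf{x},\mathbf{x}').\tag{2}$$

Second, there is a set $C=\{c_1,\dots,c_s\}\subset\Re^k$ with

$$\mathbf{E}\,[d_X(\mathbf{x},C)]\le\frac{\epsilon M_Y}{4K}.\tag{3}$$

By definition, this holds when $s$ is the quantization number $\mathcal Q_{P_X}(X,\frac{\epsilon M_Y}{4K},d_X)$. As in [11], the numbers $K$, $M_Y$, and $s$ are given. The set $C$ is unknown.

### 2.2 THE CHERNOFF BOUND

We quote one standard result (Dubhashi and Panconesi [5], Chapter 1; it follows from Hoeffding [6]). Let $Z$ be a sum of independent random variables with values in $[0,1]$, and let $0<\theta<1$. Then

$$
\begin{aligned}
\mathbf{Pr}\{Z\ge(1+\theta)\mu\}&\le e^{-\theta^2\mu/3}&&\text{if }\mathbf{E}Z\le\mu,\\
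\mathbf{Pr}\{Z\le(1-\theta)\mu\}&\le e^{-\theta^2\mu/2}&&\text{if }\mathbf{E}Z\ge\mu.
\end{aligned}\tag{4}
$$

## 3 DISTORTION AND CORES

**Definition 2** The *truncated distance* is the metric
$$d(x,x')=\min\{1,\;K\,d_X(x,x')/M_Y\}.$$
For a finite set $\mathcal U$, let $d(x,\mathcal U)=\min_{u\in\mathcal U}d(x,u)$, with $d(x,\emptyset)=1$. The *distortion* of $\mathcal U$ is $D(\mathcal U)=\mathbf{E}\,[d(\mathbf{x},\mathcal U)]$.

Adding points never increases distortion, and (3) gives $D(C)\le\epsilon/4$.

Distortion also bounds the error. Any two outputs are within $M_Y$ of each other. So by (2) and Fubini's theorem, almost surely every sample input $u$ satisfies $d_Y(f(u),f(x))\le M_Y\,d(u,x)$ for $P_X$-almost all $x$. Hence, almost surely, every nonempty set $\mathcal U$ of sample inputs satisfies

$$\mathbf{er}_P(g_{\mathcal U})\le M_Y\,D(\mathcal U).\tag{5}$$

It remains to find a small set with distortion at most $\epsilon$. The following lemma shows where to look.

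**Lemma 1** *There are at most $s$ disjoint sets $B_j\subseteq X$, called cores, such that every finite $\mathcal U\subseteq X$ satisfies*

$$D(\mathcal U)\le\frac{3\epsilon}{4}+2q(\mathcal U),\qquad\text{where}\quad q(\mathcal U)=\sum_{j:\,B_j\cap\,\mathcal U=\emptyset}\ \int_{B_j}d(x,\mathcal U)\,dP_X(x).$$

*Proof:* Partition $X$ into the Voronoi cells $A_j$ of the points $c_j$, breaking ties by index, and ignore cells of probability zero. Put

$$r_j=\mathbf{E}\,[d(\mathbf{x},c_j)\mid\mathbf{x}\in A_j],\qquad B_j=\{x\in A_j: d(x,c_j)\le 2r_j\}.$$

Then $\sum_jP_X(A_j)r_j=D(C)\le\epsilon/4$. Also $P_X(B_j)\ge P_X(A_j)/2$, by Markov's inequality if $r_j>0$ and trivially if $r_j=0$.

Given $\mathcal U$, let $h_j=\inf_{x'\in B_j}d(x',\mathcal U)$. The triangle inequality along $x\to c_j\to B_j\to\mathcal U$ gives
$$d(x,\mathcal U)\le d(x,c_j)+2r_j+h_j,$$
which also holds for $\mathcal U=\emptyset$. Integrating over $A_j$ and summing, we get
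$$D(\mathcal U)\le\frac{3\epsilon}{4}+\sum_jP_X(A_j)\,h_j.$$
If $\mathcal U$ meets $B_j$, then $h_j=0$. Otherwise $P_X(A_j)h_j\le2P_X(B_j)h_j\le2\int_{B_j}d(x,\mathcal U)\,dP_X(x)$. □

## 4 LEARNING SMOOTH FUNCTIONS WITH LINEAR MEMORY

We first build one table and then choose the best of several. The resulting bounds are collected in Table 1.

### 4.1 BUILDING ONE TABLE

**Subroutine $T(N)$:** Start with $\mathcal U=\emptyset$, perform $N$ rounds, and return $\mathcal U$. In each round, draw fresh examples one at a time and accept an input $x$ with probability $d(x,\mathcal U)$. The round ends when an input is accepted, in which case it joins $\mathcal U$, or after $b=\lceil1/\epsilon\rceil$ rejections.

The very first input is always accepted, so $1\le|\mathcal U|\le N$. Call a table *bad* if its distortion exceeds $7\epsilon/8$.

**Lemma 2** *Subroutine $T(N)$ returns a bad table with probability at most $2^se^{-N/50}$.*

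*Proof:* Condition on the history before a round, and suppose that $\mathcal U$ is bad. A draw is accepted with probability $p=D(\mathcal U)>7\epsilon/8$. It is accepted and lies in a core missed by $\mathcal U$ with probability $q=q(\mathcal U)$. By Lemma 1,
$$q\ge\frac12\Big(p-\frac{3\epsilon}4\Big)\ge\frac{p}{14}.$$
The round therefore adds a point of a previously missed core with probability
$$\sum_{i=0}^{b-1}(1-p)^iq=\frac qp\big(1-(1-p)^b\big)\ge\frac{1-e^{-7/8}}{14}>\frac1{25}.$$

Let $W=2^{a}$ if $\mathcal U$ is bad and misses exactly $a$ cores, and let $W=0$ if $\mathcal U$ is not bad. Since $\mathcal U$ only grows, $W$ never increases. While $W>0$, each round at least halves it with conditional probability at least $1/25$. Each round thus multiplies $\mathbf{E}W$ by at most $49/50$.

Initially $W\le2^s$, and $W\ge1$ whenever $\mathcal U$ is bad. So the final table is bad with probability at most $2^s(49/50)^N\le2^se^{-N/50}$. □

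With $N=\lceil50(s+\ln\frac1\delta)\rceil$, Lemma 2 and (5) already give learning in polynomial time and storage. The remaining step serves only to make the memory independent of $\delta$.

### 4.2 LEARNING BY SELECTIVE STORAGE

**Algorithm *LS*** (learning by selective storage):

1. Call $T(100s)$ independently $R=\lceil\frac1s\ln\frac2\delta\rceil$ times, obtaining tables $\mathcal U_1,\dots,\mathcal U_R$.
2. Draw $n=\lceil\frac{672}{\epsilon}\ln\frac{2R}{\delta}\rceil$ fresh inputs $x_1,\dots,x_n$. Output $g_{\mathcal U_i}$ for an index $i$ that minimizes the score $Z_i=\sum_{t=1}^nd(x_t,\mathcal U_i)$.

**Theorem 1** *Assume (2) and (3). Algorithm LS outputs a Voronoi system $g$ of size at most $100s$, and $\mathbf{er}_P(g)\le\epsilon M_Y$ with probability at least $1-\delta$. It uses $O((s+\log\frac1\delta)/\epsilon)$ examples and $O((k+\ell)(s+\log\frac1\delta)^2/\epsilon)$ operations. The implied constants are absolute.*

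*Proof:* By Lemma 2, each table is bad with probability at most $2^se^{-2s}\le e^{-s}$. All $R$ tables are therefore bad with probability at most $e^{-sR}\le\delta/2$.

Now condition on the tables. Applying (4) with $(\mu,\theta)=(\frac78\epsilon n,\frac1{14})$ and with $(\mu,\theta)=(\epsilon n,\frac1{16})$ gives

$$
\begin{aligned}
\mathbf{Pr}\{Z_i\ge\tfrac{15}{16}\epsilon n\}&\le e^{-\epsilon n/672}&&\text{if }D(\mathcal U_i)\le7\epsilon/8,\\
\mathbf{Pr}\{Z_i\le\tfrac{15}{16}\epsilon n\}&\le e^{-\epsilon n/512}&&\text{if }D(\mathcal U_i)>\epsilon.
\end{aligned}\tag{6}
$$

At most one case applies to each $i$, so the probability that any of these events occurs is at most $Re^{-\epsilon n/672}\le\delta/2$.

Hence, with probability at least $1-\delta$, some table scores below $\frac{15}{16}\epsilon n$ while every table of distortion greater than $\epsilon$ scores above it. The chosen table then has distortion at most $\epsilon$, and (5) gives the error bound.

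Finally, $sR\le s+\ln\frac2\delta$. The number of examples is thus at most $100sRb+n=O((s+\log\frac1\delta)/\epsilon)$. Each example is compared with at most $100sR$ stored points, which gives the operation count. □

### 4.3 SUMMARY

Theorem 1 has the hypotheses, error bound, and confidence of the theorem of Lin and Vitter, and both of its size bounds lie within (1). It therefore implies their main result in full.

| Algorithm | System size | Sample size |
|---|---|---|
| approximate clustering (*LC2*) [11] | $O(s(\log\frac{ks}\epsilon+\log\log\frac1\delta))$ | $O(\frac{ks}\epsilon\log s(\log\frac{ks}\epsilon)^2+\frac1\epsilon\log\frac1\delta)$ |
| selective storage (*LS*) | $100s$ | $O(\frac s\epsilon+\frac1\epsilon\log\frac1\delta)$ |

Table 1: Resources sufficient for error $\epsilon M_Y$ with confidence $1-\delta$. The first row treats $KM_X/M_Y$ as a constant. The constants in the second row are absolute.

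Two conveniences in the statement can be removed.

*Exact arithmetic.* We counted real operations and biased coin tosses at unit cost. In Step 2, each summand may be replaced by an independent coin of that bias, with no change in the proof. The distance $d$ then enters only through polynomially many tosses, say at most $L$. Computing each bias to within $\delta/L$ adds at most $\delta$ to the failure probability, so finite precision suffices.

*Knowledge of $s$.* Try the guesses $s'=1,2,4,\dots$ with confidence parameters $\delta/(2s')$, and stop once the winning score is below $\frac{15}{16}\epsilon n$. The estimates (6) hold for every guess. So with probability at least $1-\delta$, the procedure stops at some $s'<2s$ with a table of distortion at most $\epsilon$.

## 5 CONCLUSIONS

The learning theorem of Lin and Vitter follows from a counting argument. While the table is bad, each round has a constant chance of reaching a new core, and there are at most $s$ cores. Since this argument concerns the true distribution, it needs no bound on the complexity of the class of Voronoi systems.

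Only metric properties of $X$ and $Y$ were used in the analysis of *LS*. Its memory and sample bounds therefore hold in arbitrary separable metric spaces with $Y$ bounded. We have not tried to optimize the constants.

## Appendix: The Original Clustering Algorithm

This appendix proves the guarantee for *LC2* itself. The rounding argument is that of Lin and Vitter [12], and the union bound is the compression argument of [3, 13].

Given inputs $x_1,\dots,x_m$, Algorithm *LC2* minimizes $\sum_i\Delta_i$, where $\Delta_i=\sum_ja_{ij}d_X(x_i,x_j)$, subject to
$$\sum_ja_{ij}=1,\qquad\sum_jw_j\le s,\qquad0\le a_{ij}\le w_j\le1.$$
For each $j$ with $w_j>0$ it forms the set $S_j=\{i:d_X(x_i,x_j)\le\frac98\Delta_i\}$. It covers $\{1,\dots,m\}$ greedily by these sets and outputs $g_{\mathcal U}$, where $\mathcal U$ consists of the points $x_j$ whose sets were chosen.

**Theorem 2** *Assume (2) and (3). Let $\kappa=\max\{1,KM_X/M_Y\}$ and $t=\lfloor9s\ln m\rfloor+1$, and suppose $m\ge8t$. Then $|\mathcal U|\le t$ and*
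$$\mathbf{Pr}\{\mathbf{er}_P(g_{\mathcal U})>\epsilon M_Y\}\le e^{-\epsilon m/(108\kappa)}+m^te^{-\epsilon m/112}.$$

*Proof:* For each $i$, Markov's inequality gives $\sum_{j:i\in S_j}w_j\ge\sum_{j:i\in S_j}a_{ij}\ge1/9$. For any set $I$ of uncovered indices we thus have $\sum_jw_j|S_j\cap I|\ge|I|/9$, so some $S_j$ covers at least $|I|/(9s)$ of them. Since $me^{-t/(9s)}<1$, the cover uses at most $t$ sets.

Moving each point of $C$ to its nearest sample input at most doubles its distance from every sample input. The moved points give a feasible solution of the linear program, so $\sum_i\Delta_i\le2\sum_id_X(x_i,C)$. Since $d_X(x_i,\mathcal U)\le\frac98\Delta_i$, it follows that
$$\sum_id(x_i,\mathcal U)\le\frac94\sum_i\frac{K}{M_Y}d_X(x_i,C).$$

We may assume that $C$ lies in the closed convex hull of $X$, because projecting onto that hull increases no distance to a point of $X$. The summands on the right then lie in $[0,\kappa]$ and have mean at most $\epsilon/4$. By (4) with $\theta=1/3$, their sum is at most $\epsilon m/3$ except with probability $e^{-\epsilon m/(108\kappa)}$. Outside that event, $\sum_id(x_i,\mathcal U)\le3\epsilon m/4$.

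Now fix a nonempty set $J$ of at most $t$ indices, and condition on the inputs $\mathcal U_J=\{x_j:j\in J\}$. If $D(\mathcal U_J)>\epsilon$, then $\sum_{i\notin J}d(x_i,\mathcal U_J)$ has independent terms and mean at least $7\epsilon m/8$. By (4) with $\theta=1/7$, it is at most $3\epsilon m/4$ with probability at most $e^{-\epsilon m/112}$.

There are at most $m^t$ sets $J$, and $\mathcal U$ is one of the sets $\mathcal U_J$. A union bound and (5) finish the proof. □

For a sufficiently large absolute constant $c$, every
$$m\ge c\Big(\frac s\epsilon\ln^2\frac{2s}\epsilon+\frac\kappa\epsilon\ln\frac2\delta\Big)$$
satisfies $m\ge8t$ and $t\ln m\le\epsilon m/224$, and makes the failure probability at most $\delta$. With $\kappa$ treated as a constant, as in [11], the sample size in (1) meets this condition. The bound $t=O(s\log m)$ then gives the system size in (1).
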